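# The rank of the cut locus term in the central limit theorem for intrinsic Fréchet means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting covariance of the sample Fréchet mean on a compact Riemannian manifold contains a non-standard term, a positive semi-definite tensor produced by the cut locus. If the density is continuous and positive near the cut locus, the rank of this tensor depends only on the metric and the position of the mean. We determine which ranks occur among all smooth metrics on a given closed connected manifold of dimension $m\ge3$. Every rank from $2$ to $m$ occurs. Rank one occurs if and only if the manifold is orientable. Rank zero occurs if and only if it has a handle decomposition without 1-handles, which for $m\neq4$ means that it is simply connected. On a surface other than the sphere the rank is always two. Low rank at every point is more restrictive: if a cohomology class of degree $k$ of the fundamental group is non-zero on the manifold, then every metric has rank at least $k$ on a non-empty open set.

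## 1 Introduction

The Fréchet mean of a distribution on a Riemannian manifold minimises the expected squared distance. In the classical central limit theorem (CLT) for its sample version, due to Bhattacharya and Patrangenaru [6], the covariance is computed from the expected Hessian of the squared distance. Hotz and Huckemann [15] found that this covariance is wrong on the circle when the density is positive at the antipode of the mean. Bhattacharya and Lin [5] showed that it remains correct when little mass lies near the cut locus.

Hotz, Le and Wood [16] explained both results. On a compact manifold the expected Hessian must be corrected by a tensor $J_\mu$, an integral over the co-dimension one part of the cut locus. Banerjee, Banerjee and Das [2] verified the geometric hypotheses of [16] on real Grassmannians. Qiu, Yao and Yu [23] verified them on all compact manifolds, and characterised the vanishing of $J_\mu$ by the mass swept out by nearby cut loci.

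These papers work with a fixed metric. The correction vanishes on round spheres of dimension at least two, and has full rank on flat tori and real projective spaces. This suggests that its rank, the number of directions in which the classical CLT needs correcting, reflects the topology. To our knowledge the question has not been studied.

The aims of this paper are (i) to find all the ranks that can occur on a given smooth manifold of dimension at least three; and (ii) to find an obstruction to having low rank at all points at once. The answer to (i) is that topology never forces more than two directions, and that the second is governed by orientability. In (ii), by contrast, the fundamental group can force full rank.

Section 2 states the two theorems, and Sections 3 and 4 prove them. Two geometric propositions are proved in the appendices.

## 2 Main Results

### 2.1 The possible ranks

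Let $M$ be a smooth, compact, connected manifold without boundary, of dimension $m\ge2$. All metrics are $C^\infty$. Given a metric $g$, write $\rho$ for the distance, $\mathrm{vol}_j$ for $j$-dimensional Hausdorff measure and $\mathcal C_x$ for the cut locus of $x$.

Let $\mathcal H_x$ be the set of points joined to $x$ by exactly two minimal geodesics and conjugate to $x$ along neither. It is a smooth hypersurface, and $\mathcal Q_x=\mathcal C_x\setminus\mathcal H_x$ is closed with $\mathrm{vol}_{m-1}(\mathcal Q_x)=0$; see [3] and [16, Lemmas 1 and 2]. For $y\in\mathcal H_x$, let $v_1,v_2\in T_xM$ be the two vectors of length $\rho(x,y)$ with $\exp_xv_i=y$, and put
$$w(x,y)=v_2-v_1,$$
which is defined up to sign.

Near $(x,y)$ we have $\rho^2/2=\min(e_1,e_2)$ with $e_1,e_2$ smooth. The gradients of $e_1-e_2$ in $x$ and in $y$ are $w(x,y)$ and $w(y,x)$. Hence $\{(x,y):y\in\mathcal H_x\}$ is a symmetric hypersurface in $M\times M$ whose two projections are submersions.

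Suppose that the probability measure $\mu$ has a continuous density $\psi$ near $\mathcal C_x$. The non-standard term of [16], in the form given in [23, (2.2)], is
$$J_\mu(x)=\int_{\mathcal H_x}\frac{w(x,y)\otimes w(x,y)}{|w(y,x)|}\,\psi(y)\,d\mathrm{vol}_{m-1}(y).$$
If $\psi>0$ on $\mathcal C_x$, its range and rank are
$$E_x=\operatorname{span}\{w(x,y):y\in\mathcal H_x\},\qquad r_g(x)=\dim E_x .$$
The submersion property shows that $r_g$ is lower semi-continuous.

**Theorem 1.** *Let $m\ge3$, and let $\mathcal R(M)$ be the set of values of $r_g(x)$ over all metrics $g$ and points $x$. Then:*

*(a) $\mathcal R(M)$ contains $2,3,\dots,m$;*

*(b) $1\in\mathcal R(M)$ if and only if $M$ is orientable;*

*(c) $0\in\mathcal R(M)$ if and only if $M$ has a Morse function with no critical point of index one.*

*If $m=2$ and $M$ is not the sphere, then $r_g(x)=2$ for all $g$ and $x$.*

Let $\pi=\pi_1(M)$. The universal cover is classified by a map $M\to B\pi$, which induces homomorphisms $H^k(B\pi;A)\to H^k(M;A)$ for every $\pi$-module $A$.

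**Theorem 2.** *Suppose that $H^k(B\pi;A)\to H^k(M;A)$ is non-zero for some $k\geq1$ and some $A$. Then, for every metric $g$, the open set $\{x:r_g(x)\ge k\}$ is non-empty.*

The hypothesis holds if $k$ classes in $H^1(M;\mathbb Z_2)$ have non-zero product. It holds with $k=m$ if $M$ is aspherical.

### 2.2 Discussion of the results

Suppose that $x_0$ is the unique Fréchet mean of $\mu$, and that $\mu$ has a continuous positive density near $\mathcal C_{x_0}$. For $\xi\sim\mu$, let $\Lambda$ be the expected Hessian of $\rho(\cdot,\xi)^2/2$ at $x_0$, and let $V_0=\operatorname{Cov}(\exp_{x_0}^{-1}\xi)$. If $\Psi=\Lambda-J_\mu(x_0)$ is positive definite, then by [16, 23] the sample Fréchet mean satisfies
$$\sqrt n\,\exp_{x_0}^{-1}(\hat\xi_n)\xrightarrow{d}\mathfrak N_m(0,\Psi^{-1}V_0\Psi^{-1}).$$
The classical formula has $\Lambda$ in place of $\Psi$. The matrices $\Psi^{-1}$ and $\Lambda^{-1}$ agree exactly on $\Lambda(E_{x_0}^\perp)$, a subspace of co-dimension $r_g(x_0)$.

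Every pair $(g,x_0)$ arises in this way. Take a smooth density $\mu_0$ supported close to $x_0$ and symmetric in normal coordinates. Its Fréchet function has a unique, non-degenerate minimum at $x_0$. Take also a smooth positive density $\mu_1$ with $\int\exp_{x_0}^{-1}d\mu_1=0$. Its Fréchet function is $C^2$ by [23, Proposition 1]. So $(1-\eta)\mu_0+\eta\mu_1$ satisfies the hypotheses for small $\eta>0$. These facts are not used in the proofs below.

The condition in Theorem 1(c) implies simple connectivity. The converse holds for $m\ge5$ [20, Theorem 8.1], and for $m=3$ by Perelman's theorem. For $m=4$ the converse is Problem 4.18 in Kirby's list [19]. Theorem 1 reformulates that problem but does not decide it.

The metrics we construct are very special, and we make no claim about generic or real-analytic ones.

### 2.3 Two geometric propositions

Smooth cut loci need not be triangulable [10], so the necessity in Theorem 1(c) needs an argument that assumes no cell structure.

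**Proposition 1.** *Let $2\le k\le m$. If $\mathrm{vol}_{m-k+1}(\mathcal C_x)=0$ for some $g$ and $x$, then $M$ has a Morse function with one local minimum and no critical points of index $1,\dots,k-1$.*

Let $\mathcal T$ be a smooth triangulation of $M$. We call a full subcomplex $K$ with $\dim K<m$ a *spine* if the closed complement of its regular neighbourhood is a PL ball. If $M$ minus an open $m$-simplex collapses to a subcomplex of dimension less than $m$, that subcomplex becomes a spine after barycentric subdivision [24, Chapter 3].

**Proposition 2.** *Let $K$ be a spine, with $(m-1)$-simplices $\sigma_1,\dots,\sigma_q$, $q\ge0$, and let $g$ be any metric. There is a smoothly embedded closed ball $B\subset M\setminus K$ with the following properties, where $N=\overline{M\setminus B}$.*

*(a) Let $z(y)$ be the cut point of $\partial N$ along the normal geodesic entering $N$ at $y$. Then $z$ is smooth and $z(\partial N)=K$.*

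*(b) The preimage of the open simplex $\mathring\sigma_i$ consists of two disjoint open sets $P_i^\pm$, each mapped diffeomorphically onto it. Their geodesics arrive transversally, from opposite sides.*

*(c) There are $2q$ disjoint smooth closed discs $\Delta_i^\pm\subset\partial N$, with $P_i^\pm\subset\Delta_i^\pm$, and diffeomorphisms $\theta_i:\Delta_i^+\to\Delta_i^-$ with $z\circ\theta_i=z$.*

The idea of prescribing a spine as a cut locus is not new. Itoh [17] and Itoh and Vîlcu [18] do so on surfaces, and Anisov [1] remarks that it is possible, up to isotopy, on 3-manifolds. The essential point here is (c), which lets us move the pairs of competing geodesics independently.

### 2.4 Three examples

(a) *Tori.* On $T^2$ the rank is always two. On $T^m$, $m\ge3$, some metric has a point of rank one. However, by Theorem 2 every metric has an open set of points of rank $m$. For $m-k\ge2$, the product of a flat $T^k$ and a round $S^{m-k}$ has rank $k$ everywhere, so the bound in Theorem 2 is attained.

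(b) *Real projective spaces.* The least rank on $\mathbb{RP}^m$ is one for odd $m\geq3$, including $SO(3)=\mathbb{RP}^3$, and two for even $m$. Again every metric has points of rank $m$.

(c) *Simply connected manifolds.* On compact simply connected symmetric spaces all cut points are conjugate [7], so $J_\mu=0$. By Theorem 1, no symmetry is needed to achieve this at one point. Every closed simply connected manifold of dimension other than four has a metric and a point at which the correction vanishes for all densities.

## 3 Proof of Theorem 1

**Step 1.** *The obstructions.*

If $r_g(x)=0$, then $\mathcal H_x=\emptyset$ and $\mathrm{vol}_{m-1}(\mathcal C_x)=0$. Proposition 1 with $k=2$ gives the necessity in (c).

For $y\in\mathcal H_x$, let $\ell_y$ be the loop formed by the two minimal geodesics. These loops generate $\pi_1(M,x)$. Indeed, a generic loop misses the closed $\mathrm{vol}_{m-1}$-null set $\mathcal Q_x$ and crosses $\mathcal H_x$ transversally, finitely often. Between crossings it lies in the contractible set $M\setminus\mathcal C_x$.

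Suppose that $E_x\subseteq\mathbb Re$ with $e\ne0$, and let $O$ be the reflection in $e^\perp$. Since $|v_1|=|v_2|$ and $v_1\neq v_2$, we have $v_2=Ov_1$ throughout $\mathcal H_x$.

Fix $y\in\mathcal H_x$, and let $L_1,L_2$ be the local inverses of $\exp_x$ with $L_i(y)=v_i$. The hypersurfaces $L_i(\mathcal H_x)$ are transverse to the radial direction, so each has an inner and an outer side. The side of $\mathcal H_x$ on which $L_1$ gives the minimal geodesic is sent to the inner side by $L_1$, and to the outer side by $L_2$. Thus $O\circ L_2\circ L_1^{-1}$ fixes $L_1(\mathcal H_x)$ pointwise and exchanges its sides. It therefore reverses orientation, and so $L_2\circ L_1^{-1}$ preserves orientation.

As $\exp_x$ is non-singular along both segments $[0,v_i]$, this says that $\ell_y$ is orientation-preserving. Hence $M$ is orientable, which is the necessity in (b).

Suppose in addition that $m=2$. For $y\ne y'$, the simple loops $\ell_y$ and $\ell_{y'}$ meet only at $x$. Their directions there are the ends of two parallel chords of the unit circle, which do not interlace. So the loops have intersection number zero modulo 2. Self-intersection numbers vanish by orientability. The intersection form on $H_1(M;\mathbb Z_2)$ is non-degenerate, so this group is zero and $M=S^2$. This proves the last assertion of the theorem.

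**Step 2.** *A metric with prescribed initial directions.*

From now on $m\geq3$. Take $K,B,N$ as in Proposition 2, and a diffeomorphism $\iota$ from the closed unit ball of $\mathbb R^m$ onto $B$. We are free to change $\iota|_{S^{m-1}}$ by any isotopy.

We use a device of Weinstein [25]. By uniqueness of collars we may arrange, without changing $\iota|_{S^{m-1}}$, that near the boundary $\iota$ takes radii to unit speed normal geodesics. There $\iota^*g=dt^2+g_t$ in polar coordinates. Extend $g_t$ to a smooth family of metrics on $S^{m-1}$, $0<t\le1$, equal to $t^2$ times the round metric for small $t$. This defines a new metric on $M$, equal to $g$ on $N$.

Put $x=\iota(0)$. In the new metric the radii are minimal geodesics, and $\rho(x,\cdot)=1+\rho(\partial N,\cdot)$ on $N$. The geodesic with initial direction $u$ therefore has cut point $z(\iota(u))$, and $\mathcal C_x=K$.

By Proposition 2(b), each point of $\mathring\sigma_i$ is reached by exactly two minimal geodesics. Neither is conjugate, since the image of $d\exp_x$ contains the tangent space of $\sigma_i$ and a transverse vector. The rest of $K$ has dimension at most $m-2$. Hence $\bigcup_i\mathring\sigma_i$ is a dense subset of $\mathcal H_x$.

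**Step 3.** *Rank zero.*

Let $f$ be a Morse function with no critical point of index one. Then $-f$ has one critical point of index $m$ and none of index $m-1$. By Benedetti [4, Main Theorem A], an iterated barycentric subdivision of a smooth triangulation has a discrete Morse function with the same numbers of critical simplices.

Remove the critical open $m$-simplex. All remaining simplices of dimension $m$ or $m-1$ are matched, and collapsing these pairs [9] leaves a complex of dimension at most $m-2$. Step 2, applied to this spine, gives $\mathcal H_x=\emptyset$.

**Step 4.** *Positive ranks.*

Let $E\subseteq\mathbb R^m$ be a subspace of dimension $r\ge1$, with $r\ge2$ if $M$ is not orientable. Remove an open $m$-simplex from a smooth triangulation, and collapse along a spanning tree of the dual graph. That graph is not a tree, so some $(m-1)$-simplex survives. After barycentric subdivision we have a spine with $q\ge m$.

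Choose non-zero vectors $a_1,\dots,a_q$ spanning $E$, and orient the sphere $\partial N$. Define $O_i\in O(m)$ as follows.

- If $\theta_i$ reverses orientation, $O_i$ is the reflection in $a_i^\perp$.
- If $\theta_i$ preserves orientation, $O_i$ is the half-turn in a plane of $E$ containing $a_i$.

If $M$ is orientable, the two sides of $\sigma_i$ induce opposite orientations on it, so only the first case arises. The definition therefore always makes sense, and $\sum_i\operatorname{im}(I-O_i)=E$.

Let $j_i$ parametrise $\Delta_i^+$. Choose small parametrised discs $k_i$ in $S^{m-1}$ such that the $2q$ discs $k_i$, $O_i\circ k_i$ are disjoint, and $\iota\circ k_i$ has the orientation of $j_i$. By the choice of $O_i$, the disc $\iota\circ O_i\circ k_i$ has the orientation of $\theta_i\circ j_i$.

In a connected oriented manifold of dimension at least two, any two finite families of disjoint parametrised discs with matching orientations are ambient isotopic [13, Chapter 8]. Since $m-1\ge2$, we may change $\iota$ so that
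$$\iota\circ k_i=j_i,\qquad \iota\circ O_i\circ k_i=\theta_i\circ j_i\qquad(1\le i\le q).$$

For the metric of Step 2, the two minimal geodesics to $y\in\mathring\sigma_i$ now have initial directions $u$ and $O_iu$. So $w(x,y)=\pm\rho(x,y)(I-O_i)u$. As $y$ varies, $u$ fills an open subset of the sphere, and these vectors span $\operatorname{im}(I-O_i)$. By density and continuity, $E_x=E$. $\square$

## 4 Proof of Theorem 2

We construct a Lipschitz classifying map whose differential vanishes on $E_x^\perp$ almost everywhere. The final step is the deformation argument familiar from Gromov's work on essential manifolds [12].

**Step 1.** *Overlaps of Dirichlet domains.*

For $\tilde x$ in the universal cover $\tilde M$, lying over $x$, let
$$\mathcal D(\tilde x)=\{\tilde y:\tilde\rho(\tilde x,\tilde y)<\tilde\rho(\tilde x,\gamma\tilde y)\text{ for all }\gamma\in\pi\setminus\{1\}\}.$$
This bounded open set has volume $\mathrm{vol}(M)$, and its translates are disjoint. Also $\tilde y\in\mathcal D(\tilde x)$ if and only if $\tilde x\in\mathcal D(\tilde y)$. Fix $\tilde x'$ and put
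$$\phi(\tilde x)=\mathrm{vol}\big(\mathcal D(\tilde x)\cap\mathcal D(\tilde x')\big)=\int_{\mathcal D(\tilde x')}1_{\mathcal D(\tilde y)}(\tilde x)\,d\tilde y .$$
We claim that $\phi$ is Lipschitz and that $\nabla\phi(\tilde x)\in E_x$ almost everywhere.

The boundary of $\mathcal D(\tilde x)$ lies over $\mathcal C_x$. Up to a $\mathrm{vol}_{m-1}$-null set it is the smooth hypersurface $\Sigma_{\tilde x}$ of its points over $\mathcal H_x$. At these points the two minimal geodesics are not homotopic. Their lifts therefore end a definite distance apart, so $|w(x,y)|$ and $|w(y,x)|$ are bounded below by a positive constant.

The distributional Laplacian of $\rho(x,\cdot)^2/2$ is a measure of total mass zero. By Laplacian comparison it is at most $C\,\mathrm{vol}$, and on $\mathcal H_x$ it equals $-|w(y,x)|\,d\mathrm{vol}_{m-1}(y)$. Hence
$$\int_{\mathcal H_x}|w(y,x)|\,d\mathrm{vol}_{m-1}(y)\le C\,\mathrm{vol}(M).$$
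The projection $\Sigma_{\tilde x}\to\mathcal H_x$ is at most two-to-one, so $\mathrm{vol}_{m-1}(\Sigma_{\tilde x})$ is bounded uniformly in $\tilde x$.

Fix the sign of $w(x,y)$ so that it points out of $\mathcal D(\tilde y)$ at $\tilde x$. For a smooth compactly supported vector field $X$, the Gauss–Green theorem gives
$$
\begin{aligned}
\int\phi\operatorname{div}X
&=\int_{\mathcal D(\tilde x')}\int_{\Sigma_{\tilde y}}\frac{\langle X,w(x,y)\rangle}{|w(x,y)|}\,d\mathrm{vol}_{m-1}(\tilde x)\,d\tilde y\\
&=\int_{\tilde M}\Big\langle X,\int_{\Sigma_{\tilde x}\cap\mathcal D(\tilde x')}\frac{w(x,y)}{|w(y,x)|}\,d\mathrm{vol}_{m-1}(\tilde y)\Big\rangle\,d\tilde x .
\end{aligned}
$$
The second equality is the co-area formula for the two projections of the hypersurface $\{e_1=e_2\}$. The inner integral in the last line is bounded and lies in $E_x$. Since $\phi$ is continuous by dominated convergence, the claim follows.

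**Step 2.** *A classifying map.*

The function
$$\delta(\tilde x,\tilde x')=1-\mathrm{vol}\big(\mathcal D(\tilde x)\cap\mathcal D(\tilde x')\big)/\mathrm{vol}(M)$$
is a multiple of the volume of the symmetric difference. It is thus a continuous $\pi$-invariant pseudo-metric, with $\delta(\tilde x,\gamma\tilde x)=1$ for $\gamma\ne1$. By compactness, choose $\tilde x_1,\dots,\tilde x_l$ so that the functions
$$t_{i,\gamma}=\max\{0,\tfrac12-\delta(\cdot,\gamma\tilde x_i)\}$$
have no common zero. Their supports are locally finite. At each point, and for each $i$, at most one $t_{i,\gamma}$ is positive.

After normalisation they define an equivariant map from $\tilde M$ to the $l$-fold join $\pi*\dots*\pi$, on which $\pi$ acts freely. It descends to a Lipschitz map $\Phi$ from $M$ into finitely many cells of $Y=(\pi*\dots*\pi)/\pi$, and the classifying map factors through $\Phi$ up to homotopy. By Step 1, $\operatorname{rank}d\Phi_x\le r_g(x)$ almost everywhere.

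**Step 3.** *Deformation.*

Suppose that $r_g<k$ everywhere. Move a smooth triangulation by a generic member of a finite-dimensional family of diffeomorphisms that moves each point submersively. By Fubini's theorem, we may assume that $\Phi$ is differentiable, with rank less than $k$, at $\mathrm{vol}_k$-almost every point of the $k$-skeleton $M^{(k)}$. By the area formula, $\Phi(M^{(k)})$ is $\mathrm{vol}_k$-null.

In each cell of $Y$ of dimension at least $k$, taken in decreasing order of dimension, project radially from an interior point outside the image. Each projection is Lipschitz on the compact image, which therefore remains null. Thus $\Phi|_{M^{(k)}}$ is homotopic to a map into $Y^{(k-1)}$, and every class in $H^k(B\pi;A)$ vanishes on $M^{(k)}$. Restriction $H^k(M;A)\to H^k(M^{(k)};A)$ is injective, so this contradicts the hypothesis. $\square$

## Appendix A: Proof of Proposition 1

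The function $f=\rho(x,\cdot)^2$ is Lipschitz and semi-concave. Following Greene and Wu [11], smooth it by
$$f_\delta(y)=c_\delta\int_{T_yM}f(\exp_y\delta v)\,e^{-|v|^2/2}\chi(\delta|v|)\,dv .$$
Here $\chi$ is a cut-off equal to one near zero and supported below the injectivity radius, and $c_\delta$ normalises the kernel.

On a small closed ball $U$ about $x$, we have $f_\delta\to f$ in $C^2$. So, for small $\delta$, the only critical point of $f_\delta$ in $U$ is a non-degenerate minimum. We show that, for small $\delta$, the Hessian has at least $k$ negative eigenvalues at every other critical point. Any sufficiently $C^2$-close Morse function then has the required properties.

Suppose not. Take $\delta_i\to0$ and offending critical points $y_i\to y\neq x$. In orthonormal frames, put
$$\phi_i(v)=\delta_i^{-1}\{f(\exp_{y_i}\delta_iv)-f(y_i)\}.$$
These functions are uniformly Lipschitz, with semi-concavity constants $O(\delta_i)$. A subsequence converges locally uniformly to a concave function $\phi$ on $\mathbb R^m$.

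The rescaled kernels and their derivatives converge to those of the standard Gaussian density $\varphi$, with Gaussian bounds. So the same rescaling of $f_{\delta_i}$ converges locally in $C^2$ to $\phi*\varphi$. Hence $\int\varphi\nabla\phi=0$, and the negative semi-definite matrix $S=\operatorname{Hess}(\phi*\varphi)(0)$ has rank $j<k$. Let $V$ be its range.

If $e\perp V$, the non-positive measure $\partial_e^2\phi$ has zero Gaussian integral, so it vanishes. By concavity $\partial_e\phi$ is then constant, and the constant is zero because its mean is zero. Thus $\phi$ is invariant under $V^\perp$, and all its supergradients lie in $V$.

Moreover, $\phi\to-\infty$ at infinity in $V$. Otherwise a superlevel set would contain a ray in some direction $e\in V\setminus\{0\}$. Then $\partial_e\phi\ge0$ everywhere, hence $\partial_e\phi=0$ and $Se=0$, which is impossible.

Choose a closed ball $U_V\subset V$ about $0$ with $\phi\le-1$ on its boundary. For large $i$, and every $b\in V^\perp$ with $|b|\le1$, the maximum of $\phi_i$ on $b+U_V$ is attained in the relative interior.

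If such a maximum point corresponds to a point outside $\mathcal C_x$, then $\nabla\phi_i$ exists there. It is orthogonal to $V$, and has norm $2\rho(x,y)+o(1)$. If this happened for infinitely many $i$, a limit of these gradients would be a non-zero supergradient of $\phi$ orthogonal to $V$.

So, for large $i$, all these maximum points correspond to points of $\mathcal C_x$. A Lipschitz image of a subset of $\mathcal C_x$ then contains the unit ball of $V^\perp$. Hence $\mathrm{vol}_{m-j}(\mathcal C_x)>0$ with $m-j\ge m-k+1$, a contradiction. $\square$

## Appendix B: Proof of Proposition 2

We take tubes about the simplices of $K$, with radii decreasing rapidly in the dimension. We then smooth their union in such a way that it remains a union of balls centred on $K$. The parameter $\epsilon>0$ is sufficiently small throughout, and all constants are independent of it.

**Step 1.** *Preliminaries.*

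The barycentric coordinates $b_i$ of $\mathcal T$ give a bi-Lipschitz embedding of $M$ in a Euclidean space. So there is $L\ge1$ such that, whenever $\tau,\tau'\in\mathcal T$ meet,
$$\rho(y,\tau\cap\tau')\le L\max\{\rho(y,\tau),\rho(y,\tau')\}.$$
For $\tau\in K$ put
$$c_\tau=100\,(4L^2)^{m-\dim\tau}\epsilon^2,\qquad f_\tau=c_\tau-\rho(\cdot,\tau)^2 .$$
If $\tau\in K$, $\tau'\in\mathcal T$ and $\tau\not\subseteq\tau'$, then
$$\rho(y,\tau)^2,\ \rho(y,\tau')^2\le c_\tau+10\epsilon^2\quad\Longrightarrow\quad f_{\tau\cap\tau'}(y)>0. \tag{1}$$
Indeed, $\tau\cap\tau'$ is then a non-empty proper face of $\tau$, and $f_{\tau\cap\tau'}(y)\ge4L^2c_\tau-1.1L^2c_\tau$. In particular, if all $f_\tau(y)\le0$, the simplices with $f_\tau(y)\ge-10\epsilon^2$ form a chain under inclusion.

We use the regularised maximum [8, Chapter I, §5]
$$\operatorname{mx}(t)=\mathbb E\max_i(t_i+\epsilon^2\eta_i),$$
where the $\eta_i$ are independent, with a common smooth even density that is positive exactly on $(-1,1)$. This function is smooth, convex and non-decreasing, and it commutes with adding a constant. It lies between $\max t$ and $\max t+\epsilon^2$, and its second derivatives are $O(\epsilon^{-2})$.

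The first derivative $\lambda_i$ is the probability that $i$ attains the maximum. It is positive exactly when $t_i>\max t-2\epsilon^2$, and we then call $i$ *active*. Inactive variables can be omitted without changing the value.

**Step 2.** *The radii of the balls.*

Regard $\sigma\in K$ as a Euclidean simplex with affine hull $A_\sigma$. Its embedding in $M$ extends to a neighbourhood in $A_\sigma$. At a point $z$ there, $g$ pulls back to an inner product $G_z$, with norm $|\cdot|_z$.

For $a\in A_\sigma$ and each face $\tau\subseteq\sigma$, let $p_\tau$ be the point of $\tau$ nearest to $a$ in this norm. Put
$$\phi_\tau(a,z)=c_\tau-|a-p_\tau|_z^2,\qquad h=\operatorname{mx}_{\tau\subseteq\sigma}\phi_\tau,\qquad Z=\sum_\tau\lambda_\tau p_\tau\in\sigma .$$
If $\phi_\tau$ is within $100\epsilon^2$ of the largest value, then $p_\tau$ is in the relative interior of $\tau$. Otherwise the proper face containing $p_\tau$ would have a value greater by at least $300\epsilon^2$. For such $\tau$, the point $p_\tau$ is the orthogonal projection onto $A_\tau$. Hence $h$ and $Z$ are smooth.

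Each function $\phi_\tau+|a-z|_z^2$ is a maximum of affine functions of $a$. So
$$\Omega_\sigma(a,z)=h(a,z)+|a-z|_z^2$$
is convex in $a$. For $z\in\sigma$, define $\omega(z)=\inf_a\Omega_\sigma(a,z)$.

This does not depend on the simplex containing $z$. To see this, let $z$ lie in a proper face $\tau$, and write $a=a'+b$ with $a'\in A_\tau$ and $b\perp A_\tau$. Pythagoras' theorem gives $\Omega_\sigma(a,z)\ge\Omega_\tau(a',z)$, with equality if only faces of $\tau$ are active.

Now take $b=tb_0$, where $\langle b_0,\cdot-z\rangle_z$ is zero on $\tau$ and negative on $\sigma\setminus\tau$. For a face $\tau'\not\subseteq\tau$, as $t\to\infty$,
$$\phi_{\tau'}(a,z)+|b|_z^2=c_{\tau'}+\max_{p\in\tau'}\{2t\langle b_0,p-z\rangle_z-|a'-p|_z^2\}$$
tends to $\phi_{\tau\cap\tau'}(a',z)-(c_{\tau\cap\tau'}-c_{\tau'})$, or to $-\infty$ if $\tau\cap\tau'=\emptyset$. So $\tau'$ is eventually inactive, and the two infima agree.

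Thus $\omega$ is an upper semi-continuous function on $K$, with $c_\tau\le\omega\le C_0\epsilon^2$ on $\tau$ for a constant $C_0$. Put
$$W_\sigma(y)=\max_{z\in\sigma}\{\omega(z)-\rho(y,z)^2\},\qquad W=\max_{\sigma\in K}W_\sigma,\qquad N=\{W\ge0\}.$$
Then $f_\tau\le W_\sigma\le W$ for $\tau\subseteq\sigma$.

**Step 3.** *Maximisation over one simplex.*

Suppose that $\rho(y,\sigma)^2<(C_0+2)\epsilon^2$, and let $z_0$ be a nearest point of $\sigma$. For $a,z$ within $O(\epsilon)$ of $z_0$, put
$$\Theta(a,z)=\Omega_\sigma(a,z)-\rho(y,z)^2 .$$
Write $\exp_z^{-1}y=v+\nu$, with $v=v(z)$ tangent to $\sigma$ and $\nu$ normal to it.

Active faces have $|a-p_\tau|=O(\epsilon)$. For them, the first and second $z$-derivatives of $\phi_\tau$ are $O(\epsilon^2)$. Also $\partial_a\phi_\tau$ and $\partial_a\partial_z\phi_\tau$ are $O(\epsilon)$, and $\partial_a^2\phi_\tau=O(1)$. The same bounds follow for $h$. Since $\partial_z\rho(y,z)^2=-2G_zv$ and $\partial_z^2\rho(y,z)^2=2G_z+O(\epsilon)$, we obtain
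$$\partial_a\Theta=2G_z(Z-z),\qquad \partial_z\Theta=2G_z(z+v-a)+O(\epsilon^2), \tag{2}$$
$$\partial_a^2\Theta=O(1),\qquad\partial_a\partial_z\Theta=-2G_z+O(\epsilon),\qquad\partial_z^2\Theta=O(\epsilon). \tag{3}$$

Consider the map $(a,z)\mapsto(a+\tfrac12G_z^{-1}\partial_z\Theta,\,Z)$. Its first component is $z_0+v(z_0)+O(\epsilon^2)$. Its second lies in $\sigma$, within $C(\epsilon+|a-z_0|)$ of $z_0$. Choosing first $C_1$ and then $C_2$, we see that it preserves the convex set
$$\{|a-z_0|\le C_1\epsilon\}\times\{z\in\sigma:|z-z_0|\le C_2\epsilon\}.$$
By Brouwer's theorem, $\Theta$ has a critical point $(a,z)$ there.

At any critical point in such a region, $z=Z\in\sigma$, and convexity gives $\omega(z)=\Omega_\sigma(a,z)$. Let $z'\in\sigma\setminus\{z\}$ be within $O(\epsilon)$ of $z$. For a small fixed $s>0$, Taylor's formula and (3) give
$$
\begin{aligned}
\omega(z')-\rho(y,z')^2&\le\Theta\big(a+s(z'-z),z'\big)\\
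&\le\Theta(a,z)+\big(Cs^2-2s+O(\epsilon)\big)|z'-z|_z^2<\Theta(a,z).
\end{aligned}
$$
More distant points cannot be maximisers, because $0<\omega\le C_0\epsilon^2$. So $z$ is the unique maximiser in the definition of $W_\sigma(y)$. By (3), the Hessian of $\Theta$ is invertible. The implicit function theorem then shows that $a$, $z$ and $W_\sigma$ are smooth in $y$.

By (2), $a=z+v+O(\epsilon^2)$. Hence $\rho(y,p)^2=|a-p|_z^2+|\nu|^2+O(\epsilon^3)$ for $p\in\sigma$ within $O(\epsilon)$ of $z$. For faces within $O(\epsilon)$ of $y$, which include the active ones, it follows that
$$f_\tau(y)=\phi_\tau-|\nu|^2+O(\epsilon^3),\qquad W_\sigma(y)=h-|\nu|^2+O(\epsilon^3). \tag{4}$$
In particular,
$$z=\sum_\tau\lambda_\tau p_\tau,\qquad\text{where }f_\tau(y)\ge W_\sigma(y)-4\epsilon^2\text{ whenever }\lambda_\tau>0. \tag{5}$$

**Step 4.** *The boundary of $N$ and its cut points.*

Let $W(y)=0$. By (1) and (5), the simplices with $f_\tau(y)\ge-6\epsilon^2$ form a non-empty chain. Let $\sigma=\sigma(y)$ be the largest.

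At points near $y$, Step 3 applies to every simplex attaining $W$, and (5) shows that its maximiser lies in $\sigma$. So $W=W_\sigma$ near $y$, and the maximiser $z(y)$ over $K$ is unique and smooth. Moreover $\nabla W(y)=2\exp_y^{-1}z(y)$, which is non-zero because $\rho(y,z(y))^2=\omega(z(y))>0$. Thus $\partial N=\{W=0\}$ is a smooth hypersurface.

The open ball about $z=z(y)$ of radius $\sqrt{\omega(z)}$ lies in $\{W>0\}$. Hence $y$ is a nearest point of $\partial N$ to $z$. We now find a second one.

By (4), $\phi_\sigma$ is within $7\epsilon^2$ of the largest value. So $p_\sigma=a$ and $\phi_\sigma=c_\sigma$, and (4) gives $\nu\ne0$. The critical point equations involve $y$ only through $v$. So if $\nu'$ is normal to $\sigma$ and $|\nu'|=|\nu|$, the point $y'=\exp_z(v+\nu')$ has $W_\sigma(y')=0$, with the same $(a,z)$.

- If $\dim\sigma\le m-2$, take $\nu'\neq\nu$ close to $\nu$. Then $W(y')=0$.
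- If $\dim\sigma=m-1$, take $\nu'=-\nu$. By (4), $f_\sigma(y')=f_\sigma(y)+O(\epsilon^3)$. All faces of $\sigma$ have $f_\tau(y')\le0$. So, by (1), every $\tau\in K$ with $f_\tau(y')\ge-4\epsilon^2$ is a face of $\sigma$. By (5), again $W(y')=0$.

Therefore $z(y)$ is the cut point of $\partial N$ along the normal at $y$. Consequently
$$\Xi(y,s)=\exp_{z(y)}\big(s\exp_{z(y)}^{-1}y\big)$$
is a diffeomorphism from $\partial N\times(0,1]$ onto $N\setminus z(\partial N)$.

**Step 5.** *The complement is a ball.*

Let $\beta$ be the sum of the $b_i$ over the vertices outside $K$. Since $K$ is full, $K=\{\beta=0\}$. Also $\beta\ge c\epsilon$ on $B=\{W\le0\}$, for some $c>0$.

Fix $y\in\partial N$. By (1), every simplex of $\mathcal T$ not containing $\sigma(y)$ is at distance at least $\epsilon$ from $y$. So, after decreasing $c$, we have $b_i(y)\ge c\epsilon$ for each vertex $i$ of $\sigma(y)$.

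In an $m$-simplex containing $y$, the affine segment $(1-s)z(y)+sy$ is within $O(s\epsilon^2)$ of $\Xi(y,s)$. This is because the two curves have the same ends and accelerations $O(\epsilon^2)$. Hence $\beta$ and these $b_i$ are at least $cs\epsilon/2$ at $\Xi(y,s)$. In particular $\Xi(y,s)\notin K$. As $K\subset N$, it follows that $z(\partial N)=K$, which proves (a).

It also follows that every $m$-simplex containing $\Xi(y,s)$ contains $z(y)$. Let $\bar\beta$ be a smooth extension of $\beta$ from such a simplex. Since $\bar\beta(z(y))=0$, Taylor's formula gives
$$s\,\partial_s\bar\beta(\Xi(y,s))=\beta(\Xi(y,s))+O(s^2\epsilon^2)>0 .$$
So, for $0<\beta_0<c\epsilon$, each ray crosses $\Sigma=\{\beta=\beta_0\}$ exactly once, transversally to its cells.

For small $s_0$, the manifold $B'=B\cup\Xi(\partial N\times[s_0,1])$ is diffeomorphic to $B$, and it contains the PL ball $\{\beta\ge\beta_0\}$ in its interior. The rays identify the remaining collar with $\Sigma\times[0,1]$, by a map that is a smooth embedding on each cell. Thus $B'$ is smoothly triangulated by a PL ball. A compact smooth manifold with this property is diffeomorphic to the standard ball [14, 21].

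**Step 6.** *The discs.*

Let $\dim\sigma=m-1$, and put
$$P=z^{-1}(\mathring\sigma),\qquad U_t=\{y\in\partial N:f_\sigma(y)\ge-t\epsilon^2\}.$$
By (1), the sets $U_6$ of different $(m-1)$-simplices are disjoint. The sign of $\nu$ splits each $U_t$, $t\le6$, into two closed parts $U_t^\pm$. By Step 4, the map $\theta(y)=\exp_z(v-\nu)$ embeds a neighbourhood of $U_5^+$ in $U_6^-$, and $z\circ\theta=z$.

The active faces form a chain, so $y\in U_6$ lies in $P$ exactly when $\lambda_\sigma>0$. By (4) and (5),
$$U_1\subseteq P\subseteq U_4 .$$

For $y\in P$ we have $\partial_a^2\Omega_\sigma\ge2\lambda_\sigma G_z>0$. Since $z(P)=\mathring\sigma$, the function $\omega$ is therefore smooth on $\mathring\sigma$. Maximality gives $2G_zv=-d\omega(z)$, and $|\nu|^2=\omega(z)-|v|_z^2>0$. So $z$ determines $y$ smoothly, up to the sign of $\nu$, and both signs occur. This proves (b).

We claim that $f_\sigma=O(\epsilon^3)$ at each critical point $y\in U_5$ of $f_\sigma|_{\partial N}$. The nearest point of $\sigma$ to $y$ is interior, since otherwise some face would have $f_\tau(y)>0$. So $f_\sigma$ is smooth near $y$. Criticality means that $z(y)$ lies on the normal geodesic to $\sigma$ through $y$. Thus $v=0$, and $a-z=O(\epsilon^2)$.

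If $\lambda_\sigma<1$, let $\tau$ be the largest active proper face, and put $e=a-p_\tau$. By (4), all $\phi_{\tau'}\le c_\sigma+6\epsilon^2$, so $|e|_z\ge\epsilon$. Since $p_\sigma=a$ and the other active faces lie in $\tau$,
$$\langle a-z,e\rangle_z=(1-\lambda_\sigma)|e|_z^2 .$$
In all cases, then, $1-\lambda_\sigma=O(\epsilon)$. The definition of $\operatorname{mx}$ gives $0\le h-c_\sigma\le8\epsilon^2(1-\lambda_\sigma)$. By (4), $f_\sigma(y)=c_\sigma-h+O(\epsilon^3)=O(\epsilon^3)$, as claimed.

Hence $f_\sigma|_{\partial N}$ has no critical value in $[-5\epsilon^2,-\epsilon^2/2]$. Its gradient flow, cut off, gives a diffeomorphism $F$ of $\partial N$ that preserves $U_5^+$ and sends $U_4^+$ into $U_1^+$.

The compact set $F(U_4^+)$ lies in $P^+=P\cap U_4^+\cong\mathbb R^{m-1}$, and hence in a smooth closed disc $\Delta_0\subset P^+$. Put $\Delta^+=F^{-1}(\Delta_0)$ and $\Delta^-=\theta(\Delta^+)$. Then $P^\pm\subset\Delta^\pm\subset U_6^\pm$, which proves (c). The facts on smooth triangulations used above may be found in [22]. $\square$
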